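\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\EW}{\mathcal{E}^{\mathrm{W}}_n}
\newcommand{\EC}{\mathcal{E}^{\mathrm{CATE}}_n}

\title{The Largest Possible Gap between Policy Learning and Conditional Average Treatment Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy learning seeks a treatment rule with high welfare in a given class. \citet{Kato} showed that empirical welfare maximization (EWM) is a least-squares regression for the conditional average treatment effect (CATE). We determine how far this identity can be strengthened to a statistical equivalence between learning and estimation. To exclude trivial gaps, we consider convex models that are invariant under exchanging the two treatments, and we score a CATE estimator only by the welfare gains it predicts for the policies in the class. We construct a single such model in which the minimax regret is of order $n^{-1/2}$, while every estimator of the CATE or of the welfare gains has worst-case error at least $1/8$ at every sample size $n$. No larger gap is possible, up to a constant. If the covariate distribution is known, the minimax estimation error is at most a constant times the cube root of the minimax regret, and a second construction shows that the exponent $1/3$ is optimal.
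\end{abstract}

\section{Introduction}
A planner who assigns treatments needs a good policy, and may or may not need to know the treatment effects. The usual analyses pass through estimation nonetheless. The regret of \emph{empirical welfare maximization} (EWM) is bounded by the uniform error of a welfare estimator \citep{KT,AW}. The regret of a \emph{plug-in} policy is bounded by the error of an estimator of the conditional average treatment effect (CATE). \citet{Kato} proves that EWM over a class $\Pi$ coincides with least squares for the CATE over $\{2\pi-1:\pi\in\Pi\}$, and argues that the two approaches therefore share their guarantees. We ask whether the two \emph{tasks} are equally hard: does a small regret imply that treatment effects can be estimated?

For rich models the answer is known to be yes. \citet{Yang} shows that classification and regression have the same minimax rates over Besov, Lipschitz and bounded-variation classes, and \citet{Koch} obtain the regression rate for welfare regret over H\"older classes. It is also known that decisions can be easier than estimation \citep{DGL,FP}; Yang points to monotone functions. Such gaps are easy to produce when the model carries information about signs. If the CATE is known to be nonnegative, then treating everyone is optimal and nothing needs to be estimated.

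We remove this source of gaps by requiring the model to be \emph{convex} and \emph{symmetric} in the two treatments. The difference between any two welfare functions in the model is then, up to a factor $1/2$, another welfare function in the model. A learner must therefore be able to find the policy on which any two distributions disagree most. One might expect such a learner to yield an estimator. We show that in general it does not.

Learning without uniform convergence of sample averages is familiar from \citet{SSSS}, and \citet{HKLM} compare learning with estimation of the marginal over families of distributions. Our lower bounds apply to all estimators. To our knowledge, no earlier work establishes a polynomial gap, let alone a failure of consistency, under both convexity and symmetry.

\paragraph{Contributions.}
Let $R_n$ be the minimax regret in a convex symmetric model.
\begin{enumerate}
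\item \textbf{Unknown covariate distribution.} The minimax estimation error is at most $16\sqrt n R_n$ (Theorem~\ref{thm:up1}). One model attains this order for all $n$: it has $R_n\le C/\sqrt n$ and estimation error at least $1/8$ (Theorem~\ref{thm:ex1}).
\item \textbf{Known covariate distribution.} The minimax estimation error is at most $CR_n^{1/3}$ (Theorem~\ref{thm:up2}), and this order is attained (Theorem~\ref{thm:ex2}).
\item \textbf{Least squares.} On a suitable fixed class of $[0,1]$-valued policies, Kato's estimator itself has regret $O(n^{-1/2})$ although no CATE estimator is uniformly consistent (Corollary~\ref{cor:ls}).
\end{enumerate}

\section{Setup}
\paragraph{Observations.}
The triples $(X_i,Y_{0,i},Y_{1,i})$, $i\le n$, are i.i.d.\ from $P$, with Euclidean covariates and $|Y_0|,|Y_1|\le1$. The treatments $D_i\in\{0,1\}$ are independent fair coins. We observe $(Y_i,D_i,X_i)$, where $Y_i=Y_{D_i,i}$. The CATE is $\tau_P(x)=E_P[Y_1-Y_0\mid X=x]$.

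\paragraph{Policy and welfare.}
Let $\Pi$ be a class of policies $\pi:\mathcal X\to[0,1]$ that contains the never-treat policy $\pi\equiv0$. The welfare gain of $\pi$ over never treating is
\[
V_P(\pi)\coloneqq E_P[(Y_1-Y_0)\pi(X)].
\]

\paragraph{Model.}
A model $\calP$ is a nonempty set of distributions $P$. Let $P^\dagger$ be the law of $(X,Y_1,Y_0)$ when $(X,Y_0,Y_1)\sim P$, so that $V_{P^\dagger}=-V_P$. The model is \emph{convex} if it is closed under finite mixtures, and \emph{symmetric} if $P\in\calP$ implies $P^\dagger\in\calP$. The covariate distribution is \emph{known} if all $P\in\calP$ have the same marginal $P_X$.

\paragraph{Goal and regret.}
The minimax regret is
\[
R_n\coloneqq\inf_{\widehat\pi}\sup_{P\in\calP}E\Big[\sup_{\pi\in\Pi}V_P(\pi)-V_P(\widehat\pi)\Big],
\]
where $\widehat\pi$ ranges over learners with values in $\Pi$.

\subsection*{Notation and assumptions}
Learners and estimators know $(\calP,\Pi)$ and may randomize. Suprema over $\Pi$ are assumed measurable. The letters $C$ and $C_0$ denote absolute constants. We write $[L]=\{1,\dots,L\}$ and $m=\lfloor n/2\rfloor$.

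\section{Recap of the guarantees for EWM and plug-in policies}
\subsection{Welfare estimation}
A maximizer of an estimate $\widehat V$ has regret at most $2\sup_\pi|\widehat V(\pi)-V_P(\pi)|$. The inverse-probability-weighted choice is $\widehat V(\pi)=n^{-1}\sum_i\Gamma_i\pi(X_i)$, with $\Gamma_i=2(2D_i-1)Y_i$. Allowing all estimators, we define
\[
\EW\coloneqq\inf_{\widehat V}\sup_{P\in\calP}E\sup_{\pi\in\Pi}|\widehat V(\pi)-V_P(\pi)|.
\]

\subsection{CATE estimation}
An estimate $\widehat\tau$, which may be any bounded measurable function, predicts the gain $E_P[\widehat\tau(X)\pi(X)]$. The relevant loss is therefore $\|f\|_\Pi\coloneqq\sup_{\pi\in\Pi}|E_P[f(X)\pi(X)]|$, and we define
\[
\EC\coloneqq\inf_{\widehat\tau}\sup_{P\in\calP}E\|\widehat\tau-\tau_P\|_\Pi .
\]
This is the multiaccuracy loss \citep{HKRR,HPR}. It is at most the $L_1(P_X)$ and $L_2(P_X)$ losses, so our lower bounds hold for those as well. If $P_X$ is known, then $\EW\le\EC$.

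\section{The gap between policy learning and estimation}
\subsection{Hints that are informative in pairs}
In both constructions, every unit has a latent label and displays hints about it. Two units with different labels reveal what their labels have in common, whereas many units with the same label do not reveal that label. A learner needs to know only where labels differ. An estimator must identify the label even if all units share it. The hints adapt polynomial secret sharing \citep{Shamir}, in the spirit of conditional disclosure of secrets \citep{GIKM}. Here there are no auxiliary random keys: each part of a label is protected by its later parts.

Fix integers $L,k\ge1$ and a prime $q$, and let $\F$ be the field with $q$ elements. Put
\[
d_L=k,\qquad d_i=k\,2^{d_{i+1}+\dots+d_L}\quad(i<L).
\]
A \emph{label} is $\omega=(a_1,\dots,a_L)\in\Omega\coloneqq\prod_i\F^{d_i}$, and $a_i$ is its \emph{digit} at level $i$. Introduce a variable $t_{l,h}$ for every $l\in[L]$ and $h\in[d_l]$. We read $a_i$ as the coefficient list of an $\F^k$-valued polynomial $a_i(t)$ in the variables $t_{l,h}$ with $l>i$, of degree at most one in each variable. The \emph{hint} at level $l$ is
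\[
H_l(\omega)\coloneqq\Big(a_l,\ \big(a_i(t)|_{t_{l,h}=a_{l,h}}\big)_{i<l,\ h\in[d_l]}\Big),
\]
where one variable is substituted at a time.

\begin{lemma}\label{lem:hint}
The hints have the following properties.
\begin{enumerate}
\item[(a)] If $a_l\ne a'_l$, then from $H_l(\omega)$ and $H_l(\omega')$ one can compute digits $\widetilde a_i$, $i<l$, with this property: for every linear map $\Lambda$ on $\F^k$, if $\Lambda a_i(t)=\Lambda a'_i(t)$ as polynomials, then $\Lambda\widetilde a_i(t)=\Lambda a_i(t)$.
\item[(b)] For $p\in\F^k$, let $\omega^{i,p}$ be obtained from $\omega$ by adding $p\prod_{l>i}\prod_h(t_{l,h}-a_{l,h})$ to $a_i(t)$. This defines a free action of $\F^k$ on $\Omega$ that preserves $H_l$ for every $l\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the first $h$ with $a_{l,h}\ne a'_{l,h}$. Let $\widetilde a_i(t)$ be the unique polynomial, affine in $t_{l,h}$, that agrees with $a_i(t)$ at $t_{l,h}=a_{l,h}$ and with $a'_i(t)$ at $t_{l,h}=a'_{l,h}$. Under the hypothesis, $\Lambda\widetilde a_i(t)$ and $\Lambda a_i(t)$ are affine in $t_{l,h}$ and agree at two values, so they are equal.

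For (b), the product is a nonzero polynomial that depends only on the later digits, which are unchanged. Hence the action is well defined and free. Hints at levels $l<i$ do not involve $a_i$. For $l>i$, the product vanishes under every substitution made in $H_l$.
\end{proof}

We call the computation in (a) \emph{interpolation at level $l$}. Part (b) will be used through the following change of measure.

\begin{lemma}\label{lem:guess}
Let $\omega$ be uniform on $\Omega$, let $\xi$ be independent of $\omega$, and let $F=F(\omega,\xi)$. Let $O$ be a finite-valued variable with $\Pr(O=o\mid\omega,\xi)\le A\,Q(o\mid\xi)$ for a probability kernel $Q$. Suppose that for $\xi\in\mathcal H$, every level set of $F(\cdot,\xi)$ splits into groups of size $g$, on each of which a given function $\phi$ is injective. Then a guess of $\phi(\omega)$ based on $(\xi,F,O)$ is correct with probability at most $\Pr(\xi\notin\mathcal H)+A/g$.
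\end{lemma}

\begin{proof}
If $O$ were drawn from $Q(\cdot\mid\xi)$, then given $(\xi,F,O)$ the label would be uniform on a level set. A correct guess with $\xi\in\mathcal H$ would have probability at most $1/g$. The true law multiplies this probability by at most $A$.
\end{proof}

\subsection{Unknown covariate distribution}
\paragraph{Upper bound.}
Le Cam's two-point method limits the size of the gap.

\begin{theorem}\label{thm:up1}
For every convex symmetric model,
\[
\max\{\EW,\EC\}\le\sup_{P\in\calP}\sup_{\pi\in\Pi}|V_P(\pi)|\le16\sqrt n\,R_n .
\]
\end{theorem}

\begin{proof}
The zero estimators give the first inequality. For the second, by symmetry it suffices to consider $V_P(\pi)=a>0$. Put $\delta=1/(4\sqrt n)$ and $P_\pm=\frac{1\pm\delta}2P+\frac{1\mp\delta}2P^\dagger$, so that $V_{P_\pm}=\pm\delta V_P$. The regrets of any $\pi'\in\Pi$ under $P_+$ and $P_-$ are nonnegative, and their sum is at least $\delta(a-V_P(\pi'))+\delta V_P(\pi')=\delta a$.

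Relative to $(P+P^\dagger)/2$, the densities of $P_\pm$ are $1\pm\delta h$ with $|h|\le1$. Thus $\mathrm{KL}(P_+\|P_-)\le4\delta^2/(1-\delta)\le1/(3n)$. By Pinsker's inequality, the two laws of the sample have total variation distance at most $1/2$. Therefore $2R_n\ge\delta a/2$.
\end{proof}

\paragraph{Matching example.}
The next theorem is our main result.

\begin{theorem}\label{thm:ex1}
There are a countable covariate space, a countable class $\Pi$ of $0$--$1$ policies, and a convex symmetric model with two-valued outcomes such that, for every $n\ge1$,
\[
R_n\le\frac C{\sqrt n},\qquad \EW\ge\frac18,\qquad \EC\ge\frac18 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the model.}
For each $N\ge1$, let $\Omega_N$ be the label set with $L=4^N$, $k=NL+1$ and a prime $q=q_N$. Let $\calT_N$ be the set of nonempty prefixes $(a_1,\dots,a_j)$ of its labels. We call these \emph{nodes}, and write $v\preceq\omega$ if $v$ is a prefix of $\omega$. Different values of $N$ give disjoint sets of labels and nodes. Since the $d_i$ do not depend on $q$, the size $|\calT_N|$ is polynomial in $q$. We can therefore choose
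\begin{equation}\label{eq:q}
q_N\ge4\log\big(2^N|\calT_N|\big).
\end{equation}

For $\omega\in\Omega_N$ and $s\in\{\pm1\}$, define $P_{\omega,s}$ as follows. Draw a uniform sign $U$ and set $Y_1=-Y_0=sU/2$, so that $\Gamma=sU$. An independent fair coin decides the \emph{kind} of the unit. The covariate records $N$, the kind, and the following data.
\begin{itemize}
\item \emph{First kind.} It records a uniformly random subset $J\subset[L]$, the hints $(H_l(\omega))_{l\in J}$, and a set of marked nodes. The nodes $v\preceq\omega$ are marked exactly when $U=1$. Every other node in $\calT_N$ is marked independently with probability $1/q_N$.
\item \emph{Second kind.} It records a set of marked labels. The label $\omega$ is marked exactly when $U=1$. Every other label in $\Omega_N$ is marked independently with probability $1/2$.
\end{itemize}
The model consists of all mixtures $P=\sum\mu(\omega,s)P_{\omega,s}$, over all $N$. It is convex, and it is symmetric because $P_{\omega,s}^\dagger=P_{\omega,-s}$.

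For each node $v$, let $\pi_v$ treat the units of the first kind in which $v$ is marked. For each label $v$, let $\pi'_v$ treat the units of the second kind in which $v$ is marked. The class $\Pi$ consists of these policies and $0$. Write
\[
\mu(v)=\Pr\nolimits_\mu(v\preceq\omega),\qquad \nu(v)=E_\mu[s\one\{v\preceq\omega\}].
\]
Marks that are independent of $U$ contribute nothing to welfare. Hence
\begin{equation}\label{eq:V}
V_P(\pi_v)=\nu(v)/4,\qquad V_P(\pi'_v)=\nu(v)/4 .
\end{equation}

\emph{Step 2: estimation fails.}
Fix $n$ and $N\ge n$. Draw $\omega$ uniformly from $\Omega_N$ and sample from $P_{\omega,1}$. In Lemma~\ref{lem:guess}, let $\xi$ contain the kinds, the treatments, the estimator's randomization and the sets $J_i$, which we draw also for units of the second kind. Let $F$ be the displayed hints, and let $O$ be the signs $U_i$ and the marks. Under $Q$, let the signs be uniform and let all marks be independent, with probability $1/q$ or $1/2$ according to the kind. The likelihood ratio is at most $q^L$ per unit, so we may take $A=q^{nL}$.

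Let $\mathcal H$ be the event that some level belongs to none of $J_1,\dots,J_n$. On $\mathcal H$, the orbits in Lemma~\ref{lem:hint}(b) give groups of size $q^k$. Thus any guess of $\omega$ is correct with probability at most
\[
\eta_N\coloneqq(1-2^{-n})^L+q^{nL-k}\le e^{-2^N}+1/q_N\longrightarrow0 .
\]
By \eqref{eq:V}, the gain of $\pi'_v$ is $\one\{v=\omega\}/4$. Estimating all these gains with error below $1/8$ identifies $\omega$, so $\EW\ge(1-\eta_N)/8$. For units of the second kind, the set of marked labels is uniform whatever $\omega$ is. Hence $E_P[\widehat\tau\pi'_v]$ can be computed from $\widehat\tau$ alone, and the same argument gives $\EC\ge(1-\eta_N)/8$. Now let $N\to\infty$.

\emph{Step 3: a shortlist of nodes.}
We may assume $n\ge2$. As in sample compression \citep{LW}, we build candidates from small subsamples, using the units of the first kind among the first $m$ units. For each such unit with $1\in J$, list the node $(a_1)$. For each ordered pair with the same $N$, find the first level $l\in J\cap J'$ with $a_l\ne a'_l$, if there is one. Interpolate at that level and list $(\widetilde a_1,\dots,\widetilde a_{l-1},a_l)$. The resulting list $\calC$ has at most $m^2$ nodes.

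Let $\nu^*_\calC$ be the maximum of $0$ and the values $\nu(u)$, $u\in\calC$. We claim that
\begin{equation}\label{eq:list}
E\nu^*_\calC\ge\nu(v)-6/m\qquad\text{for every node }v .
\end{equation}
Let $v_1,\dots,v_j=v$ be the prefixes of $v$. For $2\le l\le j$, say that a label \emph{leaves at $l$} if it extends $v_{l-1}$ but not $v_l$, and let $p_l$ be the probability of this. A \emph{witness at $l$} is one of the first $m$ units that is of the first kind, leaves at $l$, and has $l\in J$. Each unit is a witness at $l$ with probability $p_l/4$. Let $l^*$ be the largest level with a witness, or $1$ if there is none. Then
\[
|\nu(v)-\nu(v_{l^*})|\le\Delta\coloneqq\sum_{l>l^*}p_l .
\]
If $\Delta>x$, there is no witness in the shortest final segment of levels whose total mass exceeds $x$. Thus $\Pr(\Delta>x)\le e^{-mx/4}$ and $E\Delta\le4/m$.

Suppose that one of the first $m$ units is of the first kind, has a label extending $v$, and has $l^*\in J$. Then $v_{l^*}\in\calC$. This is immediate if $l^*=1$. Otherwise, this unit and the witness agree before level $l^*$ and differ at $l^*$, so Lemma~\ref{lem:hint}(a) applies with $\Lambda$ the identity.

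Units whose labels extend $v$ are never witnesses. Given all labels and $l^*$, each of them therefore meets the other two requirements independently with probability $1/4$. The supposition thus fails with probability $(1-\mu(v)/4)^m$. Failure costs at most $\mu(v)$, and $\mu(v)e^{-m\mu(v)/4}\le2/m$. This proves \eqref{eq:list}.

\emph{Step 4: EWM on the shortlist.}
Using the next $m$ units, let $\widehat\pi$ maximize $\widehat V(\pi)=m^{-1}\sum_i\Gamma_i\pi(X_i)$ over $\{0\}\cup\{\pi_u:u\in\calC\}$. Condition on $\calC$ and write
\[
\Gamma_i\pi_u(X_i)=c_i\one\{u\preceq\omega_i\}+\zeta_{u,i},\qquad c_i=s_i\one\{\text{first kind},\ U_i=1\}.
\]
In the lexicographic order of labels, each set $\{\omega:u\preceq\omega\}$ is an interval. By symmetrization and Doob's maximal inequality, the averages of the first term have expected uniform deviation from their means at most $8/\sqrt m$.

For $u\in\calT_N$, the variables $\zeta_{u,i}\in[-1,1]$ have mean zero and variance at most $1/q_N$. Bernstein's inequality for their average gives
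\[
\Pr\big(\sqrt m\,|\bar\zeta_u|>x\big)\le2e^{-q_Nx^2/4}+2e^{-3x\sqrt m/4}.
\]
For $x\ge1$, condition \eqref{eq:q} gives $\sum_N|\calT_N|e^{-q_Nx^2/4}\le\sum_N2^{-Nx^2}\le2^{1-x^2}$. Therefore
\[
\Pr\Big(\sqrt m\max_{u\in\calC}|\bar\zeta_u|>x\Big)\le2^{2-x^2}+2m^2e^{-3x\sqrt m/4}.
\]
The integral of the right side over $x\ge1$ is bounded uniformly in $m$. Hence $E\max_{u\in\calC}|\widehat V(\pi_u)-V_P(\pi_u)|\le C/\sqrt m$. Together with \eqref{eq:V} and \eqref{eq:list}, this bounds the regret by $C/\sqrt n$.
\end{proof}

\subsection{Known covariate distribution}
\paragraph{Upper bound.}
If $P_X$ is known, then all CATEs lie in one Hilbert space, and the learner can be used to correct an estimate repeatedly. This is the boosting idea behind multiaccuracy \citep{HKRR}, which we analyze as online gradient descent \citep{Zinkevich}. Diluting the sample lets all rounds share the $n$ observations.

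\begin{theorem}\label{thm:up2}
For every convex symmetric model with known covariate distribution,
\[
\EW\le\EC\le CR_n^{1/3}.
\]
\end{theorem}

\begin{proof}
Fix $R\in(R_n,3]$ and a learner with worst-case regret at most $R$. Let $\mathcal F$ be the closure of $\{\tau_P:P\in\calP\}$ in $L_2(P_X)$. It is convex, and some fixed $P_0\in\calP$ has zero CATE. Put $T=\lceil R^{-2/3}\rceil$, $\delta=1/(2T)$, $\eta=2/\sqrt T$ and $f_1=0$. Let $P$ be the true distribution and $\tau=\tau_P$. Suppose for now that we have unlimited observations from $P$.

In round $t\le T$, choose $P_t$ from a fixed countable subset of $\calP$ so that $\|\tau_{P_t}-f_t\|_2\le R$. Simulate $n$ fresh observations from
\[
Q_t=\delta P+\delta P_t^\dagger+(1-2\delta)P_0\in\calP,
\]
whose CATE is $\delta(\tau-\tau_{P_t})$. Let $\pi_t^+$ be the learner's output. Let $\pi_t^-$ be its output when every $D_i$ is replaced by $1-D_i$, which gives a sample from $Q_t^\dagger$. With $g_t=\pi_t^+-\pi_t^-$, the two regret bounds and $0\in\Pi$ imply
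\[
E[\langle g_t,\tau-f_t\rangle\mid f_t]\ge\|\tau-f_t\|_\Pi-2R/\delta-2R .
\]
Let $f_{t+1}$ be the projection of $f_t+\eta g_t$ onto $\mathcal F$. Since $\|g_t\|_2\le1$,
\[
\|\tau-f_{t+1}\|_2^2\le\|\tau-f_t\|_2^2-2\eta\langle g_t,\tau-f_t\rangle+\eta^2 .
\]
Summing and using $\|\tau\|_2\le2$, we get $T^{-1}\sum_t\langle g_t,\tau-f_t\rangle\le2/\sqrt T$. Thus $\widehat\tau=T^{-1}\sum_tf_t$ satisfies
\[
E\|\widehat\tau-\tau\|_\Pi\le2/\sqrt T+(4T+2)R\le CR^{1/3}.
\]

The number of real observations used is binomial with mean $n/2$. By Chebyshev's inequality, it exceeds $n$ with probability at most $2/n$. In that event we output $0$ instead. By Theorem~\ref{thm:up1}, this adds at most $32R$ to the risk. Finally, let $R\downarrow R_n$.
\end{proof}

\paragraph{Matching example.}
The covariates can no longer carry the hints, so we place them in the baseline outcome.

\begin{theorem}\label{thm:ex2}
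For all integers $r\ge1$ and $n\ge2$ with $n\ge C_0r^3\log n$, there are a finite class of $0$--$1$ policies and a convex symmetric model with known covariate distribution such that
\[
R_n\le\frac{20}{r^{3/2}},\qquad \EC\ge\EW\ge\frac1{13\,r^{1/2}} .
\]
\end{theorem}

Taking the largest admissible $r$ gives regret $O((\log n/n)^{1/2})$ and estimation error of order $(\log n/n)^{1/6}$.

\begin{proof}
\emph{Step 1: the model.}
Let $S=n^3$, and choose $K$ with $(1-n^{-3n})^K\le1/8$. Use labels with $L=SK$, $k=r$ and a prime $q\ge8\cdot2^{2nrS}$. Divide the levels into consecutive blocks $I_1,\dots,I_S$ of length $K$. We call $\omega^{(j)}=(a_l)_{l\in I_j}$ the \emph{content} of block $j$.

For $\alpha\in[2r-1]\subset\F$, define $\Lambda_\alpha p=\sum_{h=1}^rp_h\alpha^{h-1}$ on $\F^r$. The \emph{key} of block $j$ at $\alpha$ is $(\Lambda_\alpha a_l(t))_{l\in I_j}$. This is a Reed--Solomon encoding: any $r$ keys at distinct points determine the content. A \emph{cell} of block $j$ is a pair $c=(\alpha,y)$, where $y$ is a possible key. We write $\omega\in c$ if the key of $\omega^{(j)}$ at $\alpha$ is $y$. Each label lies in $2r-1$ cells of each block.

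The covariate is $X=(j,\varepsilon)$, where $j$ is uniform on $[S]$ and $\varepsilon$ assigns independent uniform signs to the cells of block $j$. Under $P_{\omega,s}$, let $U$ be the majority of $\varepsilon_c$ over the cells $c\ni\omega$ of block $j$. Using independent randomness, form a record $Z$ with three parts:
\begin{itemize}
\item a set $J$ that contains each level independently with probability $1-n^{-3}$, together with the hints $(H_l(\omega))_{l\in J}$;
\item with probability $\rho=r/(8n)$, a \emph{disclosure}, consisting of a uniform $\alpha\in[2r-1]$ and the keys at $\alpha$ of all blocks;
\item for every cell $c$ of every block, a sign $B_c$ that equals $U$ if $\omega\in c$ and is an independent uniform sign otherwise.
\end{itemize}
Fix an injection $b$ from records into $[0,1/4]$, and set $Y_d=b(Z)+(2d-1)sU/2$. An observation then reveals $(X,D,Z,sU)$. The model consists of all mixtures $\sum\mu(\omega,s)P_{\omega,s}$. It is convex and symmetric, and $P_X$ is fixed.

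A policy selects for each block $j$ a cell $c_j$ or the symbol $\emptyset$. It treats $(j,\varepsilon)$ if $c_j\ne\emptyset$ and $\varepsilon_{c_j}=1$. Put $\nu(c)=E_\mu[s\one\{\omega\in c\}]$ and $\nu(\emptyset)=0$. The gain of the policy is
\begin{equation}\label{eq:V2}
\frac w{2S}\sum_{j=1}^S\nu(c_j),\qquad w=\binom{2r-2}{r-1}4^{1-r}\in\Big[\frac1{2\sqrt r},\frac1{\sqrt r}\Big],
\end{equation}
because $w$ is the correlation between a majority of $2r-1$ signs and any one of them.

\emph{Step 2: estimation fails.}
Draw $\omega$ uniformly, sample from $P_{\omega,1}$, and fix $j$. In Lemma~\ref{lem:guess}, let $\xi$ contain the covariates, the treatments, the sets $J_i$, the occurrences and points $\alpha$ of disclosures, and the estimator's randomization. Let $F$ be the displayed hints and keys, and let $O$ be the signs $U$ and $B_c$ of all units. With $Q$ uniform, the likelihood ratio is at most $2^{(2r-1)S+1}$ per unit. We may therefore take $A=2^{2nrS}\le q/8$.

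Let $\mathcal H$ be the event that some level $l\in I_j$ belongs to no $J_i$ and that fewer than $r$ disclosures occur. By the choice of $K$ and Markov's inequality, $\Pr(\mathcal H^c)\le1/4$. On $\mathcal H$, there is a nonzero $p\in\F^r$ with $\Lambda_\alpha p=0$ for every disclosed $\alpha$. By Lemma~\ref{lem:hint}(b), the $q$ labels $\omega^{l,zp}$, $z\in\F$, have the same $F$ and distinct contents in block $j$. Any guess of $\omega^{(j)}$ is therefore correct with probability at most $3/8$.

Given $\widehat V$, let $\widehat\omega$ minimize the uniform distance between $\widehat V$ and $V_{P_{\widehat\omega,1}}$. In every block where $\widehat\omega$ and $\omega$ differ, some cell contains $\omega$ but not $\widehat\omega$. Selecting these cells in \eqref{eq:V2} gives
\[
2\sup_\pi|\widehat V(\pi)-V_{P_{\omega,1}}(\pi)|\ge\frac w{2S}\sum_j\one\{\widehat\omega^{(j)}\ne\omega^{(j)}\}.
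\]
Hence $\EW\ge5w/32\ge1/(13\sqrt r)$.

\emph{Step 3: a shortlist of cells.}
From the first $m$ units, build a list $\calC_j$ for each block as follows.
\begin{enumerate}
\item[(i)] For each pair of units, find the last level in $J\cap J'$ at which their digits differ. If this level exists and comes after $I_j$, interpolate there and list all cells of the interpolated content of block $j$.
\item[(ii)] For any $r$ cells from (i) with distinct points $\alpha$, list all cells of the content that they determine.
\item[(iii)] List all disclosed cells of block $j$, and $\emptyset$.
\end{enumerate}
Then $|\calC_j|\le3n^{3r+1}$.

Let $G_j$ be the following event: for every pair of these units with distinct labels, the last level at which the labels differ lies in $J\cap J'$ and outside $I_j$. Let $\gamma_j$ be the probability that two independent labels differ for the last time in $I_j$. Then $\Pr(G_j^c)\le m^2(\gamma_j+n^{-3})$. Since $\sum_j\gamma_j\le1$,
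\begin{equation}\label{eq:G}
\frac1S\sum_j\Pr(G_j^c)\le\frac1n .
\end{equation}
On $G_j$, two units with different contents in block $j$ also differ at a later level that both display. By Lemma~\ref{lem:hint}(a) with $\Lambda=\Lambda_\alpha$, every cell of block $j$ that contains both is listed in (i).

Fix $j$. For a content $u$ of this block, let $\mu(u)$ and $\nu(u)$ be its mass and signed mass. Let $\mu(c)=\Pr_\mu(\omega\in c)$, and call a cell \emph{mixed} if $\mu(c)-\max_{u\in c}\mu(u)\ge1/r$. A mixed cell contains two units with different contents, except with probability $2e^{-\lfloor m/2\rfloor/r}$. To see this, look for one unit in the first half of the $m$ units and for the other in the second half. Consequently, any fixed collection of at most $r$ mixed cells is listed in (i), except with probability
\[
\beta_j\coloneqq\Pr(G_j^c)+2re^{-\lfloor m/2\rfloor/r}.
\]

Let $c^*$ maximize $\nu$ over the cells of block $j$ and $\emptyset$. We claim that
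\begin{equation}\label{eq:list2}
\nu(c^*)-E\max_{c\in\calC_j}\nu(c)\le38/r+\beta_j .
\end{equation}
This is clear if $\nu(c^*)\le2/r$ or if $c^*$ is mixed. Otherwise, the heaviest content $u$ in $c^*$ has $\mu(u)>1/r$, and $\nu(c^*)\le\nu(u)+1/r\le2\mu(u)$. If at least $r$ cells of $u$ are mixed, then (ii) lists $c^*$ except with probability $\beta_j$.

In the remaining case, at least $r$ of the $2r-1$ cells of $u$ are not mixed. Since $\mu(u)>1/r$, the content $u$ is the heaviest in each such cell $c$. Hence $\nu(c)\ge\nu(u)-1/r\ge\nu(c^*)-2/r$. Each unit discloses one of these cells with probability at least $\mu(u)\rho/2$. As $m\ge n/3$, the expected loss is at most
\[
2/r+2\mu(u)e^{-r\mu(u)/48}\le38/r .
\]
This proves \eqref{eq:list2}.

\emph{Step 4: selection.}
The observable sign $sUB_c$ has mean $\nu(c)$. Let $\widehat\nu(c)$ be its average over the next $m$ units, with $\widehat\nu(\emptyset)=0$, and select $c_j\in\calC_j$ to maximize $\widehat\nu$. By Hoeffding's maximal inequality, the additional expected loss in each block is at most $2\sqrt{2\log(6n^{3r+1})/m}$. If $C_0$ is large, this bound, \eqref{eq:G} and \eqref{eq:list2} give an average loss of at most $40/r$ per block. By \eqref{eq:V2}, the regret is at most $20w/r\le20r^{-3/2}$.
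\end{proof}

\section{Implications for least squares}
For $\lambda\ge0$, the estimator $\widehat\pi(\lambda)$ of \citet{Kato} maximizes
\[
\frac1n\sum_{i=1}^n\Big\{\Gamma_i\pi(X_i)-\lambda\big(2\pi(X_i)-1\big)^2\Big\}
\]
over a fixed policy class. For $\lambda>0$, this is least squares of $\Gamma$ on $4\lambda(2\pi-1)$. The learner in Theorem~\ref{thm:ex1} uses a data-dependent shortlist, but the separation also holds for $\widehat\pi(\lambda)$. The proof encodes our learner in a class of policies that memorize finitely many points.

\begin{corollary}\label{cor:ls}
For every $\lambda\in[0,1/4]$, there are a convex symmetric model and a class $\widetilde\Pi$ of $[0,1]$-valued policies, both independent of $n$, with the following properties. The estimator $\widehat\pi(\lambda)$ is almost surely unique and has worst-case regret at most $C/\sqrt n$ within $\widetilde\Pi$. Every CATE estimator has $\sup_PE\|\widehat\tau-\tau_P\|_{\widetilde\Pi}\ge1/32$ for every $n$.
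\end{corollary}

\begin{proof}
Take the model of Theorem~\ref{thm:ex1}, and append an independent uniform $[0,1]$ coordinate to $X$. The proof of that theorem is unaffected. Since $\Gamma_i=\pm1$, the objective equals a constant plus $n^{-1}\sum_i\psi(\Gamma_ig(X_i))$, where $g=2\pi-1$ and $\psi(x)=x/2-\lambda x^2$. The function $\psi$ is strictly increasing on $[-1,1]$. Put $\kappa=\psi(1)-\psi(1/2)$, and define $\theta_k\in(1/2,1]$ by $\psi(\theta_k)=\psi(1/2)+\kappa/\sqrt k$.

Consider a nonempty finite set $A$ of pairs $(x,\gamma)$, with $\gamma=\pm1$ and distinct appended coordinates. Let $\widehat\pi_A$ be the output of our learner on $A$, ordered by that coordinate. Define $\pi_A(x)=(1+\theta_{|A|}\gamma)/2$ for $(x,\gamma)\in A$, and $\pi_A=1/4+\widehat\pi_A/2$ elsewhere. Let $\widetilde\Pi$ consist of all $\pi_A$ and all policies $1/4+\pi/2$ with $\pi\in\Pi$.

If $A_n$ is the sample, then the sum $\sum_i\psi(\Gamma_ig(X_i))$ for $\pi_A$ is at most
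\[
n\psi(1/2)+\kappa|A\cap A_n|/\sqrt{|A|}\le n\psi(1/2)+\kappa\sqrt n,
\]
and it attains the last value exactly when $A=A_n$. The other policies give at most $n\psi(1/2)$. Thus $\widehat\pi(\lambda)=\pi_{A_n}$. Finite sets have probability zero, so its regret is half that of our learner. Finally, every $\pi\in\Pi$ is twice a difference of two members of $\widetilde\Pi$, so $\|\cdot\|_\Pi\le4\|\cdot\|_{\widetilde\Pi}$.
\end{proof}

\section{Conclusion}
The identity between EWM and least squares does not extend to an equivalence between policy learning and CATE estimation, even under convexity and symmetry. In general, a parametric regret rate is compatible with the absence of any uniformly consistent estimator. With a known covariate distribution, regret $R$ guarantees estimation error of order $R^{1/3}$, and this exponent cannot be improved.

Our examples are artificial and very large, and their conclusions concern worst-case risk. They also use restrictions that link the CATE to the covariate distribution or to the baseline outcome. They therefore do not rule out a closer equivalence in models that restrict the CATE alone.

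\end{document}
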